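# A Sharp Power Law for Robust Multiple Hypothesis Testing with Separate Scores on Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing among $M$ hypotheses from $n$ independent observations on $k$ symbols. Each true distribution is within variational distance $\epsilon$ of a known nominal distribution, and the nominal distributions have pairwise Chernoff information at least $\Gamma$. Afşer's robust test scores each hypothesis using only its own nominal distribution, and its error bound deteriorates with $k$. We determine what can be gained on large alphabets by allowing arbitrary randomized scores. Suppose that $\beta=-\log(1-\epsilon)<\Gamma/2$, and put $\alpha=\beta/(\Gamma-\beta)$. Let $n$ lie between an explicit threshold of order $\log M$ and $ck/\log k$, where $c>0$ is a non-explicit constant depending on $M,\Gamma,\epsilon$. Then the best worst-case probability of a correct decision is $M^{-\alpha}$, up to factors that do not depend on $M$ and tend to one as $\epsilon\to0$ with $\Gamma$ fixed. This performance is attained by maximum likelihood after discarding all but $O(\log M)$ observations. In contrast, tests that compare hypotheses in pairs have exponentially small error when $2\epsilon<1-2^{-\Gamma}$. The converse rests on a version of Arrow's theorem.

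## 1. Introduction

Detectors, classifiers and procedures for choosing among generative models often have the same design. Each candidate receives a score from the data, and the highest score wins. Likelihoods, distances to the empirical distribution and goodness-of-fit statistics are all used in this way. The candidates are usually inexact, because they have been estimated or stored with finite precision.

In this paper we ask how robust this design can be. We consider guarantees that hold under every hypothesis, and hence for every choice of prior probabilities.

For exactly known distributions, the optimal Bayesian error exponent is the smallest pairwise Chernoff information [15]. Huber [11] solved the robust problem for two hypotheses, and the obstacles to extending his solution are surveyed in [9]. The DGL test of Devroye, Györfi and Lugosi [7] handles any number of hypotheses on any alphabet. Like the estimator of Yatracos [19] and recent selection algorithms [13], it uses sets built from *pairs* of nominal distributions. Afşer [1] proposed a simpler test, which rounds each nominal distribution toward the uniform one and applies the nearest neighbor rule. It approaches the optimal test as $\epsilon\to0$, but its guaranteed exponent loses $\log(1+k\epsilon)$.

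One may hope to remove the dependence on $k$ by a better score. The closest negative results that we know do not settle this. Aiyer et al. [2, Theorem 5.3] show that one particular score, the log-likelihood, is not robust in variational distance. Estimating that distance, or testing it with constant tolerance, needs order $k/\log k$ observations [6, 12, 16]. However, a score can rank hypotheses without estimating any distance. For example, at $\epsilon=0$ the likelihood succeeds with a number of observations independent of $k$.

We prove a converse for *all* scores, together with a matching achievability bound. For $\beta<\Gamma/2$ and the range of $n$ given in the abstract, the best worst-case probability of success is of order $M^{-\beta/(\Gamma-\beta)}$. Thus, on these alphabets, the tolerable uncertainty is governed by $\epsilon\log M/\Gamma$.

Our proof treats groups of observations as voters who rank the hypotheses. It borrows several tools. The dictatorship argument is modeled on Arrow [4] and Wilson [17], and uses pivotal voters as in Barberà [5]. Fishburn and Graham [10] found lexicographic structure in deterministic orders on grids. Our orders are random, and we handle them with Kallenberg's representation theorem [14]. Ramsey's theorem was applied to randomized learning algorithms in [3], and Poisson moment matching comes from [16, 18]. The exact exponent comes from a correlation inequality, which we prove using the Efron–Stein decomposition [8].

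Section 2 gives the background and states the problem. Section 3 reviews the classical bounds and develops the proposed analysis. Section 4 applies it to obtain the main theorem, and Section 5 lists open questions. The propositions are proved in the Appendix.

## 2. Preliminaries

### 2.1 Notation

The alphabet is $\mathcal X$, with $k=|\mathcal X|\ge2$. The type of $\vec x\in\mathcal X^n$ is $P_{\vec x}$. We write $[m]=\{1,\dots,m\}$, and $\delta_z$ for a unit mass at $z$. The base of $\log$ is 2, and $\ln$ is the natural logarithm.

### 2.2 Statistical distances

We denote KL divergence by $D(P\|Q)$. Variational distance and Chernoff information are

$$V(P,Q)=\frac12\sum_x|P(x)-Q(x)|,\qquad C(P,Q)=-\inf_{0<\lambda<1}\log\sum_xP(x)^\lambda Q(x)^{1-\lambda}.$$

Taking $\lambda=1/2$, and using $\min\{a,b\}\le a^\lambda b^{1-\lambda}$, gives respectively

$$C(P,Q)\ge-\log\sum_x\sqrt{P(x)Q(x)},\qquad V(P,Q)\ge1-2^{-C(P,Q)}.\tag{1}$$

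### 2.3 Contractable arrays

Let $(O_I)$ be random variables with values in a countable set, indexed by the finite subsets of $\mathbb N$. The array is *contractable* if $(O_{\phi(I)})$ has the same joint law as $(O_I)$ for every strictly increasing $\phi:\mathbb N\to\mathbb N$.

**Lemma 1** (Kallenberg [14, Theorem 7.15]). *Let $(\xi_I)$ be independent uniform variables on $[0,1]$, indexed by the finite subsets of $\mathbb N$, including the empty set. For every contractable array there is a measurable $f$ such that the array has the same joint law as*

$$f\big((\xi_{\{i_t:\,t\in H\}})_{H\subseteq[s]}\big),\qquad I=\{i_1<\dots<i_s\}.\tag{2}$$

### 2.4 Problem statement

Fix $M\ge2$, $\Gamma>0$ and $0<\epsilon<1$, and put $\beta=-\log(1-\epsilon)$. An *instance* consists of known distributions $Q_1,\dots,Q_M$ and unknown distributions $P_1,\dots,P_M$ on $\mathcal X$ with

$$V(P_j,Q_j)\le\epsilon,\qquad C(Q_i,Q_j)\ge\Gamma\quad(i\ne j).$$

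Under $\mathcal H_i$, the $n$ observations are independent with law $P_i$.

A *score test* accepts the index $j$ that maximizes

$$T_j(Q_j,\vec x,\omega)\in[-\infty,\infty],$$

with ties going to the smallest index. Here $\omega$ is a shared random seed, independent of the data. The functions $T_j$ are measurable in $\omega$ and otherwise arbitrary. They may depend on $M,\Gamma,\epsilon,n,k$, and need not be additive, symmetric or efficiently computable. The only restriction is that $T_j$ does not see the other nominal distributions.

The *guarantee* of a test is the infimum of $1-P(e|\mathcal H_i)$ over all instances and all $i$. Equivalently, it is the infimum of $1-P(e)$ over all instances and priors. Let $p^*(n,k)$ be the supremum of the guarantees of score tests.

## 3. Error probability of score tests

### 3.1 Classical analysis

The test of [1] uses the scores $-D(P_{\vec x}\|\bar P_j)$, where $\bar P_j=(Q_j+\epsilon)/(1+k\epsilon)$. It is shown there that, for every prior,

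$$P(e)\le M(n+1)^{k-1}\,2^{-n\left(\min_{i\ne j}C(\bar P_i,\bar P_j)-\log(1+k\epsilon)\right)}.\tag{3}$$

Pairwise comparisons avoid the dependence on $k$. For $i<j$, compare the empirical frequency of $\{x:Q_i(x)>Q_j(x)\}$ with its two nominal probabilities, and let the closer one win. Accept a hypothesis that wins all its comparisons. If $2\epsilon<1-2^{-\Gamma}$, then (1) and Hoeffding's inequality give

$$P(e)\le(M-1)\,e^{-n(1-2^{-\Gamma}-2\epsilon)^2/2}.\tag{4}$$

A score test can also avoid the dependence on $k$, by using very few observations. The argument is standard.

**Lemma 2.** *For $N\le n$, maximum likelihood with the nominal distributions, applied to the first $N$ observations, has guarantee at least*

$$(1-\epsilon)^N\left(1-M\,2^{-N(\Gamma-\beta)}\right).\tag{5}$$

*Proof.* Let $E$ be the error event under $\mathcal H_i$. The Chernoff bound gives $Q_i^N(E)\le M2^{-N\Gamma}$. The measure $R=\min\{P_i,Q_i\}$ has mass at least $1-\epsilon$, so

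$$P_i^N(E^c)\ge R^N(E^c)\ge(1-\epsilon)^N-Q_i^N(E).\qquad\square$$

### 3.2 Proposed analysis

We first turn a score test into a random order on a grid. Fix $r\ge1$. A *point* $u=(j;u_1,\dots,u_r)$ has an *index* $j\in[M]$ and $r$ *entries*. It will represent a nominal distribution for $\mathcal H_j$, with $u_g$ measuring the likelihood assigned to the $g$-th group of observations.

A *configuration* consists of points $u^1,\dots,u^M$, where $u^j$ has index $j$, and one point $u^i$ is marked. Given a linear order on the entries in each coordinate, the configuration is *admissible* if:

- **(A1)** fewer than $\epsilon r$ coordinates $g$ have $u^j_g>u^i_g$ for some $j$;
- **(A2)** any two of its points agree in fewer than $2^{-\Gamma}r$ coordinates.

A random linear order on a set of points has *value at least $p$* if, in every admissible configuration, the marked point is the largest with probability at least $p$.

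**Proposition 1.** *For all $r,K\ge1$ and $\delta>0$ there is $c>0$, depending also on $M,\Gamma,\epsilon$, with the following property. If $1\le n\le ck/\log k$ and a score test has guarantee $p$, then some random linear order on $[M]\times[K]^r$ has value at least $p-\delta$.*

Next we let $K$ grow. Fix disjoint infinite sets $W_1,\dots,W_r\subset\mathbb N$, and consider points with $u_g\in W_g$. Write

$$A(u,v)=\{g:u_g\ne v_g\}.$$

A *profile* is a choice of a linear order on each $W_g$. The *pattern* of $v$ against $u$ records whether $v_g$ is above or below $u_g$, for each $g\in A(u,v)$.

A *voting rule* assigns a linear order on the points to every profile, so that for each pair $u,v$ the winner is a function of their pattern alone. This is Arrow's independence condition. We call this function the *comparison function* of the pair. Different pairs may have different comparison functions.

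A *copy of $v$ over $u$* is a point obtained from $v$ by replacing its entries in $A(u,v)$ with new ones, and having the same comparison function against $u$. The rule is *recurrent* if, whenever $A(u,v)\ne\emptyset$, there are copies whose new entries avoid any prescribed finite set.

**Proposition 2.** *Suppose that for every $K$ some random linear order on $[M]\times[K]^r$ has value at least $p$. Then there is a random recurrent voting rule whose order has value at least $p$ under every fixed profile.*

In a recurrent rule, each point has a fixed hierarchy of voters.

**Proposition 3.** *In a recurrent voting rule, every point $u$ has an ordering of $[r]$, called its seniority order, with the following property. For every $v\ne u$, the comparison function of $u,v$ either is constant or depends only on the most senior coordinate in $A(u,v)$.*

We now test a recurrent rule on a random configuration. Fix $0<\epsilon_0<1$, $0<\kappa\le1$, and $m$ elements of each $W_g$. All random entries are drawn uniformly from these elements.

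Draw the marked point $u$ with uniform index and entries. Independently, put each coordinate in a set $S$ with probability $\epsilon_0$. The set $S$ represents the corrupted observations. Given $(u,S)$, a *challenger* with index $j$ is drawn as follows.

1. Choose $A\supseteq S$ by leaving out each coordinate outside $S$ independently with probability $(1-\epsilon_0)\kappa$.
2. Keep the entries of $u$ outside $A$, and draw new entries in $A$.
3. Place each new entry below $u_g$ if $g\notin S$. If $g\in S$, place it above or below $u_g$ by a fair coin.

Draw independent challengers for the $M-1$ indices other than that of $u$. The draw is *clean* if every set $A$ is nonempty and the new entries differ from one another and from those of $u$. In that case some profile realizes all the placements, and whether $u$ wins does not depend on which such profile is used.

**Proposition 4.** *For every recurrent voting rule and every integer $0\le N\le r$,*

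$$\Pr[\text{the draw is clean and }u\text{ beats all challengers}]\le(1-\epsilon_0)^N+\frac{8}{M\kappa^N}.$$

The first term is the probability that the $N$ most senior coordinates escape corruption. The second term bounds every other way of winning.

## 4. Application: the limit of robust testing with separate scores

**Theorem 1.** *Let $M\ge2$, $0<\epsilon<1$ and $\Gamma>2\beta$, and put $\alpha=\beta/(\Gamma-\beta)$.*

*(a) For every $k$ and every $n\ge N_0=\lceil\log(M/\alpha)/(\Gamma-\beta)\rceil$,*

$$p^*(n,k)\ge(1-\epsilon)(1-\alpha)\left(\frac M\alpha\right)^{-\alpha}.$$

*This guarantee is achieved by maximum likelihood on the first $N_0$ observations.*

*(b) There is $c=c(M,\Gamma,\epsilon)>0$ such that, whenever $1\le n\le ck/\log k$,*

$$p^*(n,k)\le\frac{1+\alpha}{1-\epsilon}\left(\frac{\alpha M}{8}\right)^{-\alpha}.$$

*Proof.* Part (a) is Lemma 2 with $N=N_0$.

For (b), we prove a counterpart of (5), assuming only $\Gamma\ge2\beta$. For every integer $N\ge0$ and every $\delta>0$, there is $c>0$ such that $1\le n\le ck/\log k$ implies

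$$p^*(n,k)\le B+\delta,\qquad B=(1-\epsilon)^N\left(1+\frac8M\,2^{N(\Gamma-\beta)}\right).\tag{6}$$

Choose $\epsilon_0$ slightly below $\epsilon$, and $\kappa$ slightly below $2^{-\Gamma}/(1-\epsilon_0)^2<1$, so that

$$(1-\epsilon_0)^N+\frac8{M\kappa^N}<B+\frac\delta4.$$

As $r\to\infty$, the fraction $|S|/r$ tends in probability to $\epsilon_0<\epsilon$. For each challenger, $1-|A|/r$ tends to $(1-\epsilon_0)^2\kappa<2^{-\Gamma}$. In a clean draw, a challenger agrees with another point only outside its own set $A$. We can therefore fix $r\ge N$, and then $m$, so that the draw is clean and admissible with probability at least $1-\delta/4$.

Suppose that no $c$ satisfies (6). By Proposition 1, orders of value at least $B+\delta/2$ exist for every $K$. Take the random voting rule of Proposition 2, independently of the random configuration. Then the draw is clean and $u$ wins with probability at least $B+\delta/4$. This contradicts Proposition 4, and proves (6).

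If $\alpha M<8$, the bound in (b) exceeds one. Otherwise take $N=\lfloor\log(\alpha M/8)/(\Gamma-\beta)\rfloor$. Then

$$(1-\epsilon)^N<\frac{(\alpha M/8)^{-\alpha}}{1-\epsilon},\qquad\frac8M\,2^{N(\Gamma-\beta)}\le\alpha.$$

The first inequality is strict, so (6) with small $\delta$ gives (b). $\square$

The theorem has the following consequences.

*i)* For $\Gamma>2\beta$ and $N_0\le n\le ck/\log k$, we have $p^*(n,k)=\Theta(M^{-\alpha})$, with constants depending only on $\Gamma$ and $\epsilon$. The upper bound is below one once $M>8e\,2^\Gamma/\alpha$. For such $M$, no score test has an error bound that tends to zero with $n$ uniformly in $k$. In particular, no change of rounding or divergence can turn (3) into a bound like (4).

*ii)* With $\Gamma$ fixed and $\epsilon\to0$, both bounds are $(1+o(1))M^{-\alpha}$, uniformly in $M$. Hence, for $n$ in the same range,

$$\frac{\epsilon\log M}{\Gamma}\to t\quad\Longrightarrow\quad p^*(n,k)\to e^{-t}.$$

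In this limit, the observations after the first $N_0$ give no first-order improvement.

*iii)* If $\Gamma\le2\beta$, decrease $\epsilon$ until $\Gamma=2\beta$, and apply (6) with large $N$. This gives $p^*(n,k)\le9/M$ for $n\le ck/\log k$ and a suitable $c>0$. Random guessing achieves $1/M$.

*iv)* When $2\epsilon<1-2^{-\Gamma}$, the order $k/\log k$ in (b) cannot be increased. For known $Q$ and $\log n\asymp\log k$, the distance $V(P,Q)$ can be estimated from a Poisson sample of mean size $n$ with mean squared error $O(k/(n\log n))$, uniformly in $P,Q$ [12, Theorem 2]. Use the negative of this estimate as the score. By (1) and a union bound, for each $\delta>0$ there is $c'$ such that $p^*(n,k)\ge1-\delta$ for large $k$ and $n\ge c'k/\log k$.

## 5. Concluding remarks

We have determined, up to constant factors, how well tests with separate scores can perform on large alphabets. There is no conflict with the asymptotic optimality in [1], where the alphabet is fixed. The result shows that some dependence on the alphabet is forced by the form of that test once there are enough hypotheses.

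Three questions remain. First, our use of Ramsey's theorem and compactness gives no useful value for $c$. Second, the converse concerns the worst hypothesis, and the exponent for the average under a uniform prior may differ. Third, the bounds do not determine the error probability for small $M$.

## 6. Appendix

### 6.1 Proof of Proposition 1

We need laws that concentrate at $\lambda$, but whose Poisson mixtures are almost affine in $\lambda$.

**Lemma 3.** *Let $J\ge1$ be an integer, $0<\tau<1$ and $\lambda_*=\tau/(200J)$. For $0<\lambda\le\lambda_*$ there are laws $\nu_\lambda$ on $[0,J/(4e)]$ with mean $\lambda$ and $\int|z-\lambda|\,d\nu_\lambda\le2\tau\lambda$, whose Poisson mixtures $\Pi_\lambda=\int\mathrm{Poi}(z)\,d\nu_\lambda(z)$ satisfy*

$$V\left(\Pi_\lambda,\ \Big(1-\frac\lambda{\lambda_*}\Big)\delta_0+\frac\lambda{\lambda_*}\Pi_{\lambda_*}\right)\le2^{-J}.$$

*Proof.* Let $L_0,\dots,L_J$ be the Lagrange polynomials for the nodes $s_l=\lambda_*+l^2/(20J)$. All nodes are at most $b=J/(4e)$. Write $\lambda=\lambda_*-\zeta/(20J)$, where $0\le\zeta\le\tau/10$. For $l\ge1$,

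$$|L_l(\lambda)|=\frac\zeta{l^2}\prod_{\substack{1\le j\le J\\j\ne l}}\frac{j^2+\zeta}{|j^2-l^2|}\le\frac\zeta{l^2}\,e^{\zeta\pi^2/6}\,\frac{2(J!)^2}{(J-l)!\,(J+l)!}\le\frac\tau{4l^2}.$$

Put $a_l=\tau/(4l^2)$ for $1\le l\le J$, and $a_0=\tau-\sum_{l\ge1}a_l$. Since $\sum_lL_l=1$, we have $|1-L_0(\lambda)|\le\tau/2\le a_0$. Hence

$$\tilde\nu_\lambda=\frac1{1+\tau}\Big(\delta_\lambda+\delta_{s_0}+\sum_{l=0}^J\big(a_l-L_l(\lambda)\big)\delta_{s_l}\Big)$$

is a probability law on $[\lambda,b]$. By interpolation, its first $J$ moments do not depend on $\lambda$.

Define $\nu_\lambda(dz)=(\lambda/z)\tilde\nu_\lambda(dz)$ for $z>0$, and put the remaining mass at zero. Its mean is $\lambda$, and its mass at $\lambda$ is at least $1/(1+\tau)$. Thus

$$\int|z-\lambda|\,d\nu_\lambda=2\int(\lambda-z)_+\,d\nu_\lambda\le2\tau\lambda.$$

For $j\ge1$ we have $\Pi_\lambda(j)/\lambda=\int(z^{j-1}e^{-z}/j!)\,d\tilde\nu_\lambda$. Expanding the exponential and cancelling the matched moments gives

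$$\sum_{j\ge1}\left|\frac{\Pi_\lambda(j)}\lambda-\frac{\Pi_{\lambda_*}(j)}{\lambda_*}\right|\le\sum_{t>J}\frac{(2b)^t}{t!}\le\sum_{t>J}2^{-t}=2^{-J}.$$

The required variational distance is at most $\lambda\le1$ times the left side. $\square$

*The nominal distributions.* Since $r$ is fixed and (A1), (A2) are strict, there is $\tau\in(0,1)$ such that the fractions of coordinates in these conditions are always at most $\epsilon-2\tau$ and $2^{-\Gamma}-2\tau$, respectively. Put $\theta=\tau^2$, and use Lemma 3 with $J=\lceil2\log k\rceil$.

Take $r$ disjoint blocks of $\lfloor k/r\rfloor$ symbols, and ignore the remaining symbols. Give each symbol an independent depth $\ell_x\in\{0,\dots,K\}$ with $\Pr[\ell_x\ge a]=\theta^a$. Let $\mathcal X_{g,a}$ consist of the symbols in block $g$ with depth at least $a$. Associate with a point $u$ the distribution

$$Q_u=\frac1r\sum_{g=1}^r\mathrm{Unif}(\mathcal X_{g,u_g}).$$

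If one of these sets is empty, let $Q_u$ be uniform on $\mathcal X$. Note that $Q_u$ depends only on the entries of $u$.

*The random order.* Give each symbol of depth $K$ an independent count $Y_x\sim\Pi_{\lambda_*}$, and give all other symbols count zero. List each $x$ exactly $Y_x$ times, shuffle the list uniformly, and let $\vec X$ be its first $n$ terms. Use a fixed string if the list is too short.

Order the points by $T_j(Q_u,\vec X,\omega)$, where $j$ is the index of $u$. Break ties in favor of the smaller index, and then by a fixed order on the entries. This construction does not refer to any configuration.

*Comparison with a valid instance.* Fix an admissible configuration with marked point $u^i$. Put

$$t_g=\max_ju^j_g,\qquad\lambda_g=\lambda_*\theta^{K-t_g}.$$

In a second experiment, draw independent $Z_x\sim\nu_{\lambda_g}$ for $x\in\mathcal X_{g,t_g}$, and put $Z_x=0$ elsewhere. Draw independent counts $Y_x\sim\mathrm{Poi}(Z_x)$, and form $\vec X$ as before.

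The $M$ nominal distributions depend only on the truncated depths $\min\{\ell_x,t_g\}$. Given these, the counts in either experiment are independent and vanish outside the sets $\mathcal X_{g,t_g}$. Inside $\mathcal X_{g,t_g}$, their laws in the two experiments are

$$(1-\theta^{K-t_g})\delta_0+\theta^{K-t_g}\Pi_{\lambda_*}\qquad\text{and}\qquad\Pi_{\lambda_g}.$$

By Lemma 3, the probabilities that the test accepts $i$ differ by at most $k2^{-J}\le1/k$.

It remains to check that the second experiment is a valid instance with high probability. Put $\Lambda=\lfloor k/r\rfloor\theta^K\lambda_*$, which is of order $k/\log k$. In block $g$, the sum of the $Z_x$ has mean $\Lambda$, and the sum of $|Z_x-\lambda_g|$ over $\mathcal X_{g,t_g}$ has mean at most $2\tau\Lambda$. Both are sums over the block of independent variables in $[0,J]$, so their variances are $O(J\Lambda)=o(\Lambda^2)$.

Chebyshev's inequality now shows that, with probability $1-o(1)$ as $k\to\infty$, the following hold for all $g$ and $a$:

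$$|\mathcal X_{g,a}|=(1+o(1))\lfloor k/r\rfloor\theta^a,\qquad\sum_{x\in\mathcal X_{g,t_g}}Z_x=(1+o(1))\Lambda,$$

$$\sum_{x\in\mathcal X_{g,t_g}}|Z_x-\lambda_g|\le(2\tau+o(1))\Lambda.$$

On this event, $P=Z/\sum_xZ_x$ is within distance $\tau+o(1)$ of $Q_t$, where $t=(t_1,\dots,t_r)$. By (A1), $V(Q_t,Q_{u^i})\le\epsilon-2\tau$. Hence $V(P,Q_{u^i})\le\epsilon$ for large $k$.

For two different points of the configuration, a block contributes $1/r$ to $\sum_x\sqrt{Q_{u^j}(x)Q_{u^l}(x)}$ if their entries agree. Otherwise the two sets are nested, and the block contributes at most $(\tau+o(1))/r$. By (A2) and (1), the Chernoff information is at least $\Gamma$ for large $k$. Taking $P_i=P$, and $P_j=Q_{u^j}$ for $j\ne i$, gives a valid instance.

If $n\le\Lambda/2$, the total count is at least $n$ with probability $1-o(1)$. Given the depths, the intensities and such a total count, $\vec X$ has law $P^n$. The test therefore accepts $i$ with probability at least $p-o(1)$ in both experiments.

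All these estimates are uniform over tests and configurations. Choose $c$ so small that $1\le n\le ck/\log k$ forces $n\le\Lambda/2$ and makes $k$ large enough for the total loss to be at most $\delta$. $\square$

### 6.2 Proof of Proposition 2

For a finite set $I$ of entries, restrict the random order to $[M]\times I^r$, and relabel $I$ increasingly as $[|I|]$. Call the result $O_I$. Its law lies in a finite-dimensional simplex.

Fix $s$. For each size up to $s$, partition the corresponding simplex into finitely many cells of diameter at most $1/s$. For large $K$, Ramsey's theorem gives an $s$-element subset of $[K]$ within which all sets $I$ of equal size have their laws in the same cell. Relabel this subset as $[s]$.

Let $s\to\infty$ along a subsequence on which the laws of all finite restrictions converge. The limits are consistent, and define a random linear order on $[M]\times\mathbb N^r$. The law of its restriction $O_I$ depends only on $|I|$. Since $O_I$ determines the restrictions to all subsets of $I$, the array $(O_I)$ is contractable. Increasing relabelings preserve admissibility, so the limiting order has value at least $p$.

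Represent the array by Lemma 1. Given a profile, order $W_1\cup\dots\cup W_r$ by concatenating its $r$ orders. To compare $u$ and $v$, list their distinct entries as $i_1,\dots,i_s$ in this order. Evaluate (2) with this listing, and read off the comparison of the correspondingly relabeled points. For fixed $\xi$, $u$ and $v$, the answer depends only on their pattern.

The law of $(\xi_I)$ is invariant under relabeling $\mathbb N$. Thus, for any finite set of entries and any profile, these comparisons have the same joint law as those of the limiting order after entries are replaced by their ranks. In particular, they are almost surely transitive and have value at least $p$. There are only countably many finite ordered sets of entries, so transitivity holds almost surely for all profiles at once. We have constructed a random voting rule.

For recurrence, fix $u,v$ with $A(u,v)\ne\emptyset$. Take points $v=v^1,v^2,\dots$ with the same index that agree with $u$ outside $A(u,v)$, and whose remaining entries differ from one another and from those of $u$. Their comparison functions against $u$ form an exchangeable sequence in a finite set. By de Finetti's theorem, its first value almost surely recurs infinitely often. This supplies copies avoiding any finite set. There are countably many pairs $u,v$, so the rule is almost surely recurrent. $\square$

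### 6.3 Proof of Proposition 3

Whenever we take a copy, its new entries avoid all entries already under discussion.

*Step 1. A nonconstant comparison function depends on exactly one coordinate.*

Let $v'$ be a copy of $v$ over $u$, and suppose that the comparison of $u,v$ depends on $g$. Then there are patterns $\sigma,\sigma'$, differing only at $g$, such that $v$ beats $u$ under $\sigma$ and loses under $\sigma'$.

Any pattern between $v$ and $v'$ can be realized as follows. In coordinate $g$, put $u_g$ between $v_g$ and $v'_g$. In the other coordinates of $A(u,v)$, put both entries on the side of $u$ prescribed by $\sigma$. One of $v,v'$ then has pattern $\sigma$ against $u$, and the other has pattern $\sigma'$. By transitivity, the former beats the latter.

Which point has pattern $\sigma$ is determined by the order of $v_g,v'_g$, and changes with that order. Hence the comparison of $v,v'$ depends on $g$ and on no other coordinate. Since $v'$ was chosen without reference to $g$, there is only one such $g$.

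Write $d(u,v)=g$ for this coordinate.

*Step 2. Suppose that $d(u,v)=h$, $d(u,w)=g\ne h$ and $w_h\notin\{u_h,v_h\}$. Then $u_g=v_g$ and $d(v,w)=g$.*

Consider a profile in which $w_h$ is not between $u_h$ and $v_h$. Exchanging $u_h$ and $v_h$ reverses the comparison of $u,v$, and preserves both comparisons with $w$. Therefore $w$ cannot lie between $u$ and $v$. In every such profile, it beats both or loses to both.

Now vary only the order in coordinate $g$. Reversing the relative order of $u_g,w_g$ reverses the comparison of $u,w$, and hence that of $v,w$. If $u_g\ne v_g$, we could do this by moving $u_g$ alone, without changing the pattern of $v,w$. This is impossible. Thus $u_g=v_g$, and the comparison of $v,w$ depends on $g$.

*Step 3. Construction of the seniority order.*

Fix $u$. Write $g\to h$ if $g\ne h$ and some point $w$ has $d(u,w)=g$ and $w_h\ne u_h$. We show that this relation is transitive.

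Let $w$ witness $g\to h$, and let $v$ witness $h\to l$. Replace $w$ by a copy over $u$, so that $w_h\notin\{u_h,v_h\}$. Step 2 gives $d(v,w)=g$ and $u_g=v_g$. Since $u_l\ne v_l$, we have $l\ne g$.

Let $w'$ be a copy of $w$ over $v$. Then $d(v,w')=g$, and the entry $w'_h$ is new. Step 2, with $u$ and $v$ interchanged, gives $d(u,w')=g$. The entry $w'_l$ either equals $v_l$ or is new, so it differs from $u_l$. Thus $g\to l$.

The relation is transitive and irreflexive, so it extends to a linear order on $[r]$. In this order, $d(u,v)$ precedes every other element of $A(u,v)$. $\square$

### 6.4 Proof of Proposition 4

Call a challenger *degenerate* if $A=\emptyset$ or one of its new entries equals the corresponding entry of $u$. Let $q_j(u,S)$ be the conditional probability that a challenger with index $j$ is degenerate or beats $u$. Define this for every $j\in[M]$, including the index $i$ of $u$, and put $q=M^{-1}\sum_jq_j$.

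Challengers are conditionally independent. The probability to be bounded is therefore at most

$$\mathbb E\prod_{j\ne i}(1-q_j)\le\mathbb E\min\{1,e^{1-Mq}\}.\tag{7}$$

Let $F(u,S)$ be the set of coordinates that precede all elements of $S$ in the seniority order of $u$. It is disjoint from $S$. Since $S$ is independent of $u$,

$$\Pr[\,|F(u,S)|\ge N\,]=(1-\epsilon_0)^N.\tag{8}$$

For $\eta>0$, let $G$ be the set of pairs $(u,S)$ with $q(u,S)\le\eta$ and $|F(u,S)|<N$. Let $\mu$ be its probability. We will prove that

$$\mu\le4\eta\,\kappa^{-N}.\tag{9}$$

*A symmetric pair.* Draw $(u,S)$ and an independent copy $S'$ of $S$. Choose $A\supseteq S\cup S'$ by leaving out each remaining coordinate independently with probability $\kappa$. Form $v$ by redrawing the entries of $u$ in $A$ and choosing an independent uniform index.

The joint law is unchanged when $(u,S)$ and $(v,S')$ are interchanged. Given $(u,S)$, a coordinate outside $S$ is left out of $A$ with probability $(1-\epsilon_0)\kappa$. Thus $(A,v)$ is distributed as a challenger with uniform index.

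Given all these variables, let $L$ be the probability, over the placement coins, that $v$ is degenerate or beats $u$ as a challenger for $(u,S)$. Define $L'$ by interchanging the roles. Then $\mathbb E[L\mid u,S]=q(u,S)$.

Write $F=F(u,S)$ and $F'=F(v,S')$. We claim that

$$A\cap F\cap F'=\emptyset\quad\Longrightarrow\quad L+L'\ge\tfrac12.\tag{10}$$

If the draw is degenerate or the comparison function is constant, one of $L,L'$ equals one. Otherwise, by Proposition 3, the deciding coordinate $g$ is the most senior element of $A$ for both $u$ and $v$. As $S\subseteq A$, this implies $g\in S\cup F$, and similarly $g\in S'\cup F'$. Since $g\notin F\cap F'$, it belongs to $S$ or $S'$. A fair coin then decides the corresponding comparison, which proves (10).

Let $\mathcal E$ be the event that both pairs belong to $G$ and $A\cap F\cap F'=\emptyset$. By (10) and symmetry,

$$\Pr[\mathcal E]\le4\,\mathbb E[\mathbf 1_G(u,S)\,L]\le4\eta\mu.\tag{11}$$

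*The correlation inequality.* We next show that $\Pr[\mathcal E]\ge\kappa^N\mu^2$. Write $u=(i;y)$, $v=(j;z)$ and $I_g=\mathbf 1[y_g=z_g]$. Given $(i,j,y,S,S')$, the probability of drawing the entries $z$ and having $A\cap F\cap F'=\emptyset$ is $\prod_gR_g$, where

$$R_g=\begin{cases}1/m,&g\in S\cup S',\\ \kappa I_g,&g\in F\cap F',\\ \kappa I_g+(1-\kappa)/m,&\text{otherwise.}\end{cases}$$

Put $a_g=\sqrt\kappa$ for $g\in F$, and $a_g=1$ otherwise. Put $b_g=0$ for $g\in S$, and $b_g=\sqrt\kappa$ otherwise. Define $a'_g,b'_g$ in the same way from $F',S'$. Then

$$R_g\ge\frac{a_ga'_g}{m}+b_gb'_g\Big(I_g-\frac1m\Big)\ge0.\tag{12}$$

Indeed, in the first case $b_gb'_g=0$ and $a_ga'_g\le1$. In the second case the middle expression equals $\kappa I_g$. In the third it equals $\kappa I_g+(a_ga'_g-\kappa)/m$, with $\kappa\le a_ga'_g\le1$.

For $H\subseteq[r]$, define

$$\phi_H(y)=\mathbb E_{i,S}\Big[\mathbf 1_G((i;y),S)\prod_{g\in H}b_g\prod_{g\notin H}a_g\Big],\qquad\Theta_H(y,z)=\prod_{g\in H}\Big(I_g-\frac1m\Big)\prod_{g\notin H}\frac1m.$$

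Multiply (12) over $g$ and expand. Since $(i,S)$ and $(j,S')$ are independent and identically distributed,

$$\Pr[\mathcal E]\ge\sum_{H\subseteq[r]}m^{-r}\sum_{y,z}\phi_H(y)\,\Theta_H(y,z)\,\phi_H(z).$$

Each matrix $\Theta_H$ is a tensor product of orthogonal projections, so the contribution of every $H$ is nonnegative. Keeping only $H=\emptyset$ gives

$$\Pr[\mathcal E]\ge\Big(\mathbb E\big[\mathbf 1_G\,\kappa^{|F|/2}\big]\Big)^2\ge\kappa^N\mu^2.$$

Together with (11), this proves (9).

Finally, (8) and (9) give $\Pr[q\le\eta]\le(1-\epsilon_0)^N+4\eta\kappa^{-N}$. The right side of (7) is therefore

$$\int_0^1\Pr\Big[q\le\frac{1-\ln t}{M}\Big]\,dt\le(1-\epsilon_0)^N+\frac8{M\kappa^N}.\qquad\square$$
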